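# Inverse Reinforcement Learning in a Product State Space with Interacting Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Reinforcement Learning (IRL) asks for a reward under which a given policy is strictly optimal. When the state consists of $T$ independent modules driven by a common action, solutions for the modules add up to a solution for the whole. We study the converse: if the whole is solvable, how many modules must interact in its reward? With two actions, one module always suffices. With three actions, all $T$ may have to interact, solvability is EXP-complete, and it is undecidable whether some number of copies of a given module is solvable. These results hold for trigonometric transition densities arbitrarily close to uniform. We also show that the margin of many copies converges to zero or to the reciprocal of an integer. Finally, at constant margin, interactions of order $\sqrt T$ can be necessary, and they suffice after the system is replicated a constant number of times.

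## 1 Introduction

IRL explains an expert's behavior in a Markov Decision Process (MDP) through a reward function. The zero reward makes every policy optimal, so one asks for a reward on states that makes the expert strictly optimal. Such a reward need not exist. For finite MDPs, linear programming settles the question [17, 13].

High-dimensional state spaces call for more structure. Following the modular approach of Rothkopf and Ballard [19], Dexter, Bello and Honorio [9, Section 7] assume that the transition density is a product over low-dimensional modules. They prove that if every module has a solution, then the sum of these solutions solves the product. This does not say what to conclude when the modules have no solution. Since they evolve independently, one might expect that a reward coupling them cannot help.

Several lines of work are close to this question. Abel et al. [1] study which tasks a Markov reward can express and give polynomial-time tests for tabular MDPs. Koller and Parr [12] and Allender et al. [3] show that factored MDPs need not have simple value functions, and Littman [16] proves that succinct probabilistic planning is EXP-complete. In those three works the state variables influence one another and the objective is prescribed. Here the modules are independent and any reward may be chosen. Colcombet, Fijalkow and Ohlmann [8] study independent copies of an MDP under a common action, and prove that almost-sure reachability for all population sizes is decidable. To our knowledge, the converse of the decomposition theorem of [9] has not been studied.

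**Contributions.** We prove that with two actions a product is solvable exactly when one of its modules is (Theorem 3). For any number of actions, we determine the limiting margin of many copies of a module (Theorem 4). We then give matching bounds of order $\sqrt T$ on the interaction needed at constant margin, allowing constant replication (Theorems 5 and 6). Finally, with three actions and no assumption on the margin, we show that no polynomial-time algorithm decides solvability of a product (Theorem 7) and that no algorithm decides whether some power is solvable (Theorem 8).

## 2 Preliminaries

In this section we define product problems, restate IRL in terms of value functions, and describe how our examples are specified. Let $S=[-1,1]$, let $A=\{a_1,a_2,\dots\}$ be a finite set of at least two actions, and let $\gamma\in(0,1)$. As in [9], the expert is $\pi\equiv a_1$. We call the other actions *rivals* and write $P_i$ for $P_{a_i}$.

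**Definition 1.** A *module* is a family $\{P_a(s'|s)\}_{a\in A}$ of jointly continuous transition densities on $S$. The *product* $M_1\otimes\dots\otimes M_T$ has state space $S^T$ and densities $\prod_j P^j_a(s'^j|s^j)$. A bounded measurable reward $R:S^T\to\mathbb R$ *solves* it if $Q^\pi(s,a_1)>Q^\pi(s,a)$ for every state $s$ and rival $a$.

**Definition 2.** A function on $S^T$ has *order* at most $r$ if it is a finite sum of bounded measurable functions, each depending on at most $r$ coordinates.

The additive rewards of [9] have order one. We write $P_aV(s)$ for the expected next value of $V$, $\nu P_a$ for the next-state law when the state has law $\nu$, and $xV=\int V\,dx$.

**Margin.** For bounded measurable $V$, the function $P_aV$ is continuous. Define
$$
\operatorname{gap}(V)=\min_{s,\ a\ne a_1}(P_1V-P_aV)(s),\qquad \beta(M)=\sup_{0\le V\le1}\operatorname{gap}(V).
$$
Adding a module cannot decrease $\beta$, since $V$ may ignore it.

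**Lemma 1.** *The map $V\mapsto R=V-\gamma P_1V$ is a bijection on bounded measurable functions, and $R$ and $V$ have the same order. Moreover, $R$ solves $M$ if and only if $\operatorname{gap}(V)>0$. Hence $M$ is solvable if and only if $\beta(M)>0$, for every $\gamma$.*

(All proofs are in Appendices A and B.)

The separability parameter of [9] normalizes the $\ell_1$ norm of the reward coefficients, whereas we normalize the range of $V$. The two may differ in size, but for the trigonometric basis they are positive on the same problems. Indeed, bounded densities make the differences of $Q$-values continuous in $R\in L^1$, uniformly in the state, and trigonometric polynomials are dense in $L^1$.

**Tables.** A *table* has $N$ rows, $K$ outcomes, and a distribution $p_a(\cdot|i)$ on outcomes for every row $i$ and action $a$. Products, orders, gaps and margins are defined as above, using functions $v$ of outcome tuples and a minimum over row tuples. Given linearly independent continuous densities $\psi_1,\dots,\psi_K$, the *realization* of a table is the module
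$$
P_a(s'|s)=\sum_{i,k}h_i(s)\,p_a(k|i)\,\psi_k(s'),\qquad
h_i(s)=\Big|\frac1N\sum_{n=0}^{N-1}e^{\pi\mathrm i n(s-s_i)}\Big|^2,
$$
where $s_i=-1+2i/N$. These Fejér kernels satisfy $h_i\ge0$, $\sum_ih_i=1$ and $h_i(s_{i'})=\mathbf 1\{i=i'\}$.

**Lemma 2.** *A product of realizations has a solution of order at most $r$ if and only if the product of the tables has a function of order at most $r$ with positive gap. If the $\psi_k$ have disjoint supports, the two products have the same margin.*

## 3 IRL with two actions

With a single rival, the decomposition theorem has a quantitative converse.

**Theorem 3.** *If $|A|=2$, then*
$$
\max_j\beta(M_j)\le\beta(M_1\otimes\dots\otimes M_T)\le1-\prod_j\bigl(1-\beta(M_j)\bigr).
$$
*In particular, every solvable product has a solution depending on one module.*

**Example 1.** Three actions behave differently. Let $P_1(s'|s)=1/2$, $P_2(s'|s)=(1+s')/2$ and $P_3(s'|s)=(1-s')/2$. This module is unsolvable because $P_1=(P_2+P_3)/2$. On two copies, $V(s)=-s^1s^2$ has mean $0$ under the expert and mean $-1/9$ under either rival. So the product is solvable.

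## 4 IRL on many copies

We now determine how much copying can achieve. A *comparison* of a module $M$ is a pair of laws $(x,y)=(\nu P_1,\nu P_a)$, where $\nu$ is a law on $S$ and $a$ is a rival. It records that the expert prefers the lottery $x$ to the lottery $y$. A *chain* is a sequence of comparisons $(x_t,y_t)$ with $y_t=x_{t+1}$. Let $L(M)\in\{1,2,\dots,\infty\}$ be the supremum of the number of comparisons in a chain.

**Theorem 4.** *For every module $M$ there is a constant $C_M$ such that, for all $T$,*
$$
\frac1{L(M)}-\frac{C_M}{\sqrt T}\le\beta(M^{\otimes T})\le\frac1{L(M)}.
$$
*Some power of $M$ is solvable if and only if $M$ has no infinite chain.*

On one copy, the expert's preferences must be represented by an expected utility $x\mapsto xV$. On many copies, the empirical distribution of the next states approximates the lottery itself. Nonlinear utilities then become available, and long chains are the only remaining obstruction.

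## 5 The order of interaction

We next ask what order is needed when the margin is large. The modules in the following theorem may all be different, and no bound on their derivatives is assumed.

**Theorem 5.** *Let $M=M_1\otimes\dots\otimes M_T$ have margin $\beta>0$. For some $q\le|A|^{O(1/\beta)}$, the product $M^{\otimes q}$ has a solution of order at most*
$$
|A|^{O(1/\beta)}\sqrt T .
$$
*Its value function takes values in $[0,1]$ and has gap at least $\beta/4$. The implied constants are absolute.*

The proof uses duality to replace the unknown value function by boundedly many additive statistics. A quantum algorithm can estimate these with $O(\sqrt T)$ queries to the coordinates, and the output probabilities of such an algorithm have low order. The algorithm serves only to construct the function.

The exponent $1/2$ is optimal, however much replication is allowed.

**Theorem 6.** *For every $T\ge45$ there is a three-action module $M$ such that $\beta(M^{\otimes T})\ge1/3$, while every solution of every power of $M$ has order at least $\sqrt{T/90}$. The densities are $C^\infty$, with each derivative bounded independently of $T$.*

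## 6 Fourier instantiation

We now drop the assumption on the margin. Let $\phi_2,\phi_3,\ldots=\sin\pi s,\cos\pi s,\ldots$ be the nonconstant trigonometric basis functions. For $0<\varepsilon<1$, the *Fourier realization* of a table uses
$$
\psi_1=\tfrac12,\qquad \psi_k=\tfrac12(1+\varepsilon\phi_k)\quad(2\le k\le K).
$$
Its densities are trigonometric polynomials, and only the first $K$ rows of the coefficient matrices $\mathcal Z^{(a)}$ of [9] can be nonzero. As $\varepsilon\to0$, the densities converge to the uniform density with all derivatives, so they meet the derivative condition of [9, Section 5]. By Lemma 2, neither solvability nor the least order of a solution depends on $\varepsilon$.

In this section every module is the Fourier realization of a rational table, and the tables are the input.

**Theorem 7.** *Let $|A|=3$.*

*(i) For every $T\ge2$ there is a solvable product of $T$ modules all of whose solutions have order $T$.*

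*(ii) Deciding whether a given product is solvable is EXP-complete.*

For two actions the same decision takes polynomial time, by Theorem 3 and one linear program per table. Since $\mathrm P\ne\mathrm{EXP}$, the separation between two and three actions is unconditional.

**Theorem 8.** *Given a module $M$ with $|A|=3$ and $K=6$, it is undecidable whether some power of $M$ is solvable. Among the modules with a solvable power, no computable function of the table bounds the least number of copies needed, or the least order of a solution over all powers.*

## 7 Discussion

Independence of the dynamics reduces IRL to the individual modules when the expert has one alternative. With two alternatives, the failure of every module, or even of every proper subproduct, does not imply that the expert has no explanation. Our lower bounds assume exactly known dynamics, so more samples cannot remove them.

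Theorems 3–5 use the constant policy of [9]. Relabeling actions to make another policy constant may destroy the product structure. The hardness results of Section 6 allow small margins. Finally, Theorem 5 uses a number of replicas that is independent of $T$, and we have not determined whether order $O(\sqrt T)$ always suffices with $q=1$.

## Appendix A: Proofs of lemmas and theorems

### A.1 Results used

**Minimax [10].** Let $X$ be a compact convex set in a Hausdorff topological vector space, and let $Y$ be convex. If $f(x,y)$ is continuous and affine in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$. We take $X$ to be a set of tuples of laws on $S$, with the weak topology.

**Mean estimation [14, Theorem 1.1].** Given query access to a finite list of numbers with mean $\mu$ and unknown standard deviation $\sigma$, a quantum algorithm using $O(n\log(1/\kappa))$ queries estimates $\mu$ to within $\sigma/n$ with probability at least $1-\kappa$.

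**Polynomial method [4].** Suppose a quantum algorithm makes at most $m$ queries, each to a finitely valued measurable function of one input coordinate. Then its output probabilities have order at most $2m$. Indeed, each entry of a query matrix depends on one coordinate, so each final amplitude has order at most $m$.

### A.2 Proof of Lemma 1

The inverse map sends $R$ to its value function $V=\sum_{t\ge0}\gamma^tP_1^tR$. If a function depends only on a given set of coordinates, so does its image under the product kernel $P_1$. Hence neither map increases order. Finally, $Q^\pi(s,a_1)-Q^\pi(s,a)=\gamma(P_1V-P_aV)(s)$, which is continuous on a compact space. ∎

### A.3 Proof of Lemma 2

Given $V$, put $v(k_1,\dots,k_T)=\int V(s)\prod_j\psi_{k_j}(s^j)\,ds$. Then
$$
(P_1V-P_aV)(s)=\sum_{i_1,\dots,i_T}\Big(\prod_jh_{i_j}(s^j)\Big)(p_1v-p_av)(i_1,\dots,i_T).
$$
This is a convex combination, and each row tuple receives full weight at some $s$. Thus $\operatorname{gap}(V)=\operatorname{gap}(v)$. Passing from $V$ to $v$ does not increase order and preserves the bounds $0$ and $1$.

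Conversely, linear independence gives bounded functions $\chi_2,\dots,\chi_K$ with $\int\chi_k\psi_l=\mathbf 1\{k=l\}$ for all $l$. The function $\chi_1=1-\sum_{k\ge2}\chi_k$ satisfies the same identity. Any $v$ is therefore obtained from
$$
V(s)=\sum_{k_1,\dots,k_T}v(k_1,\dots,k_T)\prod_j\chi_{k_j}(s^j).
$$
Since $\sum_k\chi_k=1$, this does not increase order. If the supports are disjoint, take the $\chi_k$ to be the indicators of a partition, which also preserves the bounds. ∎

### A.4 Proof of Theorem 3

The lower bound follows by ignoring all but one module. For the upper bound, minimax gives
$$
\beta(M_j)=\min_\nu\operatorname{TV}(\nu P^j_1,\nu P^j_2).
$$
Let $\nu^j$ attain the minimum. Averaging over $\bigotimes_j\nu^j$ shows that every $0\le V\le1$ satisfies
$$
\operatorname{gap}(V)\le\operatorname{TV}\Big(\bigotimes_j\nu^jP_1^j,\ \bigotimes_j\nu^jP_2^j\Big).
$$
Independent maximal couplings bound the right side by $1-\prod_j(1-\beta(M_j))$. ∎

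### A.5 Proof of Theorem 4

Write $L=L(M)$. If $(x,y)$ is a comparison arising from $\nu$, averaging over $\nu^{\otimes T}$ gives $x^{\otimes T}V-y^{\otimes T}V\ge\operatorname{gap}(V)$. Summing along a chain of length $\ell$ gives $\ell\operatorname{gap}(V)\le1$ whenever $0\le V\le1$. This proves the upper bound.

Let $W$ be the 1-Wasserstein distance, which metrizes weak convergence on $S$. The maps $\nu\mapsto\nu P_a$ are continuous, so the set of comparisons is compact. By diagonal extraction, $L=\infty$ if and only if there is an infinite chain. It remains to prove the lower bound for finite $L$.

By compactness there is $\eta>0$ such that any $L+1$ comparisons satisfy $\sum_{t=1}^{L}W(y_t,x_{t+1})\ge\eta$. Put $\lambda=(L+1)/\eta$. In the spirit of Afriat's construction of a utility from chains [2], define
$$
U(x)=\sup\Big\{\ell-\lambda\sum_{t=1}^{\ell}W(y_{t-1},x_t)\Big\},\qquad y_0=x,
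$$
where the supremum is over all $\ell\ge0$ and all sequences of $\ell$ comparisons.

The empty sequence gives $U\ge0$. Each block of $L+1$ consecutive comparisons incurs a penalty of at least $L+1$, so splitting a sequence into blocks gives $U\le L$. The function $U$ is $\lambda$-Lipschitz. Prepending a comparison $(x,y)$ to a sequence shows that $U(x)\ge1+U(y)$.

Let $\nu_s$ be the empirical distribution of $s\in S^T$, and set $V(s)=U(\nu_s)/L$. If $s'\sim P_a(\cdot|s)$, the distribution function $\widehat F$ of $\nu_{s'}$ is an average of $T$ independent indicators. Its mean $F$ is the distribution function of $\nu_sP_a$. Hence
$$
\mathbb E\,W(\nu_{s'},\nu_sP_a)=\int_{-1}^1\mathbb E|\widehat F(u)-F(u)|\,du\le\frac1{\sqrt T}.
$$
Applying this to the expert and to a rival gives $\operatorname{gap}(V)\ge(1-2\lambda/\sqrt T)/L$. ∎

### A.6 Proof of Theorem 5

Put $\ell=\lceil2/\beta\rceil$ and $\delta=1/(2\ell^2)$, so that $2\le\ell\le3/\beta$. Step 1 adapts Hellinger testing between convex sets [15] to chains. The quantum speedup behind Step 2 is due, for two fixed laws, to Belovs [5].

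**Step 1: additive statistics.** Fix a word $w=w_1\cdots w_\ell$ of rivals. For arbitrary laws $\nu_t^j$ on $S$, put
$$
x_t^j=\nu_t^jP_1^j,\qquad y_t^j=\nu_t^jP^j_{w_t},\qquad x_t=\bigotimes_jx_t^j,\qquad y_t=\bigotimes_jy_t^j.
$$
Every $0\le V\le1$ satisfies
$$
\ell\operatorname{gap}(V)\le\sum_{t=1}^\ell(x_tV-y_tV)\le1+\sum_{t<\ell}\operatorname{TV}(y_t,x_{t+1}).
$$
Since $\ell\beta\ge2$, the last sum is at least $1$.

The squared Hellinger distance $\int(\sqrt y-\sqrt x)^2$ is at least $\operatorname{TV}(y,x)^2$ and is subadditive over products. It is at most
$$
\Delta(y,x)=\int\frac{(y-x)^2}{y+x}=\max_{|g|\le1}\bigl\{y(2g-g^2)-x(2g+g^2)\bigr\}.
$$
By Cauchy–Schwarz, $\sum_{t<\ell}\sum_j\Delta(y_t^j,x_{t+1}^j)\ge1/(\ell-1)$.

The expression in braces is concave in $g$, and is continuous and affine in the laws $\nu_t^j$. Minimax therefore gives functions $g_t^j:S\to[-1,1]$ such that, with
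$$
G_t(s)=2\sum_jg_t^j(s^j),\qquad H_t(s)=\sum_jg_t^j(s^j)^2,
$$
every choice of the $\nu_t^j$ satisfies
$$
\sum_{t=1}^{\ell-1}\bigl[y_t(G_t-H_t)-x_{t+1}(G_t+H_t)\bigr]\ge\frac1\ell. \tag{1}
$$
The slack between $1/(\ell-1)$ and $1/\ell$ lets us round each $g_t^j$ to finitely many dyadic values.

Set $G_t=H_t=0$ for $t\in\{0,\ell\}$. For $1\le t\le\ell$, let
$$
d_t=\min_s\bigl[P_{w_t}(G_t-H_t)-P_1(G_{t-1}+H_{t-1})\bigr](s).
$$
Taking point masses at the minimizers in (1) gives $\sum_td_t\ge1/\ell$. For $0\le t\le\ell$, define
$$
c_t=2\delta t-\sum_{i=1}^td_i,\qquad F^\pm_{w,t}=G_t+c_t\pm(H_t+\delta).
$$
Then $c_0=0$ and $c_\ell\le0$, and the following inequalities hold pointwise:
$$
F^+_{w,0}>0,\qquad F^-_{w,\ell}<0,\qquad P_{w_t}F^-_{w,t}\ge P_1F^+_{w,t-1}. \tag{2}
$$

**Step 2: estimating the statistics.** There are $m=(\ell-1)(|A|-1)^\ell$ pairs $(w,t)$ with $1\le t<\ell$. Put
$$
\kappa=\frac1{24\ell m},\qquad q=\Big\lceil\frac4{\kappa\delta}\Big\rceil,\qquad n=\Big\lceil2\sqrt{\frac T{\kappa\delta}}\Big\rceil.
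$$
Fix $(w,t)$. For $z=(z_1,\dots,z_q)\in(S^T)^q$, let $\bar G$ and $\bar H$ be the averages of $G_t(z_i)$ and $H_t(z_i)$ over $i$. The $qT$ numbers $g_t^j(z_i^j)$ have mean $\bar G/(2T)$ and second moment $\bar H/T$. Mean estimation thus gives $\widehat G$ with
$$
|\widehat G-\bar G|\le2\sqrt{T\bar H}/n
$$
except with probability $\kappa$. Say that $(w,t)$ *passes* if $\widehat G+c_t\ge0$.

Suppose that all coordinates of $z$ are independent. Let $x$ be the average of the laws of $z_1,\dots,z_q$, and put $h=xH_t$. Then
$$
\mathbb E\bar G=xG_t,\qquad \operatorname{Var}\bar G\le4h/q\le\kappa\delta h,\qquad \mathbb E\bar H=h.
$$
By Chebyshev's and Markov's inequalities, each of the bounds $|\bar G-xG_t|\le\sqrt{\delta h}$ and $\bar H\le h/\kappa$ fails with probability at most $\kappa$. If $h=0$, both hold almost surely. So, except with probability $3\kappa$,
$$
|\widehat G-xG_t|\le2\sqrt{\delta h}\le h+\delta.
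$$
By a union bound, with probability at least $1-1/(8\ell)$ all pairs $(w,t)$ satisfy
$$
xF^-_{w,t}\le\widehat G+c_t\le xF^+_{w,t}. \tag{3}
$$

**Step 3: the value function.** Run all $m$ estimates. Call a word $u$ of length $t<\ell$ *accepted* if $(w,t)$ passes for every $w$ beginning with $u$. The empty word is always accepted. Let $D$ be the greatest length of an accepted word, and set
$$
V(z)=1-\mathbb E[D\mid z]/\ell\in[0,1].
$$
By the polynomial method, $V$ has order $O(mn\log(1/\kappa))\le|A|^{O(1/\beta)}\sqrt T$. Also $q\le|A|^{O(1/\beta)}$.

Fix a state $(s_1,\dots,s_q)$, with empirical distribution $\nu$ on $S^T$, and fix a rival $a$. Run the procedure on a next state drawn under $a_1$ and on one drawn under $a$, obtaining $D_1$ and $D_a$. The respective average laws are $x=\nu P_1$ and $y=\nu P_a$. With probability at least $1-1/(4\ell)$, both runs satisfy (3) for their own average laws.

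On this event, let $u$ be a word of length $t=D_1$ accepted in the first run, and let $w$ begin with $ua$. Then $xF^+_{w,t}\ge0$, by (3) if $t>0$ and by (2) if $t=0$. Integrating the last inequality of (2) against $\nu$ gives $yF^-_{w,t+1}\ge0$. By (2) this forces $t+1<\ell$, and by (3) the pair $(w,t+1)$ passes in the second run. Thus $ua$ is accepted in the second run, and $D_a\ge D_1+1$.

Outside this event, $D_a-D_1\ge1-\ell$. Hence $\mathbb E(D_a-D_1)\ge3/4$ and $\operatorname{gap}(V)\ge3/(4\ell)\ge\beta/4$. Lemma 1 gives the reward. ∎

### A.7 Proof of Theorem 6

Put $\tau=15/T$. The outcomes are $0$, $1$ and $\bot$. Let $B_\theta$ give mass $\theta$ to $1$ and mass $1-\theta$ to $0$. Realize the following table using three fixed smooth densities with disjoint supports. The derivative bounds are then independent of $T$, and by Lemma 2 we may work with the table.

| Row | $a_1$ | $a_2$ | $a_3$ |
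|---|---|---|---|
| 1 | $B_\tau$ | $B_{3\tau}$ | $B_0$ |
| 2 | $B_\tau$ | $B_1$ | $B_0$ |
| 3 | $B_1$ | $\bot$ | $B_0$ |

**Margin.** Let $X$ count the ones among $T$ outcomes. Set $v=0$ if $X=0$ or some outcome is $\bot$. Otherwise set $v=1$ if $X<30$, and $v=1/2$ if $X\ge30$.

From any row tuple, the expert gives $\mathbb Ev\ge(1-e^{-15})/2>1/3$. Action $a_3$ gives $0$, and so does $a_2$ if row 3 occurs.

Suppose that row 3 does not occur. Under the expert, $X$ is binomial with mean $15$, so Chebyshev's inequality gives $\mathbb Ev\ge14/15$. Under $a_2$, $X$ stochastically dominates a binomial variable with mean $45$. Hence $\Pr(X<30)\le1/5$ and $\mathbb Ev\le3/5$. In every case the gap is at least $1/3$.

**Order.** We use symmetrization and the Markov brothers' inequality, as in [18]. Let $v$ have order $r$ and positive gap on $n$ copies. Then $u(\theta)=B_\theta^{\otimes n}v$ is a polynomial of degree at most $r$. Draw the rows independently from a common mixture. Mixtures of rows 1 and 2 with rival $a_2$, and of rows 1 and 3 with rival $a_3$, give respectively
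$$
u(\tau)>u(\theta)\quad(3\tau\le\theta\le1),\qquad u(\theta)>u(0)\quad(\tau\le\theta\le1).
$$
Normalize $u$ affinely so that $u(0)=-1$ and $u(\tau)=1$. Then $|u|<1$ on $[3\tau,1]$. The maximum $\|u\|\ge1$ of $|u|$ on $[0,1]$ is therefore attained in $[0,3\tau]$, an interval that also contains a zero of $u$. The Markov brothers' inequality on $[0,1]$ states that $\|u'\|\le2r^2\|u\|$. Thus $\|u\|\le6\tau r^2\|u\|$, which gives $r^2\ge T/90$. ∎

## Appendix B: Fourier instantiation

### B.1 Additional lemma

A *program* has $n$ Boolean variables, finitely many locations, and instructions $e_0,\dots,e_{J-1}$. An instruction $(l,j,b,b',\Lambda)$ is enabled when the location is $l$ and variable $j$ equals $b$. It sets this variable to $b'$, and an adversary then chooses the next location from the nonempty set $\Lambda$. The program is *live* if, from some configuration, a player can execute enabled instructions forever against every adversary.

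We associate $n+1$ tables with a program. In table $j$, both the rows and the outcomes form the set $Y_j\cup\{\bot\}$. An element of $Y_0$ is a location together with a pointer in $\{0,\dots,J-1\}$. For $j\ge1$, an element of $Y_j$ is a bit together with its own pointer. The actions are as follows.

- The expert fixes every element of $Y_j$ and sends $\bot$ to a fixed element of $Y_j$. Both rivals fix $\bot$.
- Action $a_2$ increments the pointer, and goes to $\bot$ on overflow.
- Under $a_3$, each table reads the instruction $(l,j,b,b',\Lambda)$ named by its own pointer and resets the pointer to zero. Table 0 moves to a uniform location in $\Lambda$ if its location is $l$, and to $\bot$ otherwise. A table whose own variable is named writes $b'$ if its bit is $b$, and goes to $\bot$ otherwise. Any other table keeps its bit.

**Lemma 9.** *The product of these tables has a function with positive gap if and only if the program is not live.*

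**Proof.** Put $Y=\prod_jY_j$. Call a nonempty set $C\subseteq Y$ *closed* if each of its points has a rival action all of whose successors lie in $C$.

When all pointers are zero, the word $a_2^ia_3$ executes $e_i$ if it is enabled, and leaves $Y$ otherwise. A live program therefore yields a closed set. Conversely, in a closed set the chosen actions include $a_3$ within $J$ steps, after which all pointers are zero. From then on they execute enabled instructions forever, whichever successors occur. So a closed set exists exactly when the program is live.

If $C$ is closed and $y$ minimizes $v$ on $C$, then some rival has $p_av(y)\ge v(y)=p_1v(y)$. Hence no $v$ has positive gap.

Suppose there is no closed set. Let $C_0=Y$, and let $C_{i+1}$ consist of the points of $C_i$ that have a rival action with all successors in $C_i$. These sets are eventually empty. Let $\rho(y)$ be the least $i$ with $y\notin C_i$, so that $\rho=0$ outside $Y$. Let $p$ be the least positive transition probability of the product, choose $0<\alpha<p$, and set $v=-\alpha^{\rho}$.

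If $\rho(y)=i\ge1$, every rival has a successor with $\rho\le i-1$. Therefore
$$
p_av(y)\le-p\alpha^{i-1}<-\alpha^i=p_1v(y).
$$
If $y\notin Y$, then $p_av(y)=-1<-\alpha\le p_1v(y)$. ∎

### B.2 Proof of Theorem 7

By Lemma 2 we may work with tables.

**(i)** Take $T-1$ variables and two distinguished locations $l_0,l_1$. From $l_c$, a loop-free deterministic routine reads all the variables without changing them. It moves to $l_{1-c}$ if their parity is $c$, and blocks otherwise. For fixed variables, only one of the two routines can be completed from its start. So the program is not live, and the product is solvable by Lemma 9.

Let $v$ have positive gap. Since the expert fixes $Y$, the function $v$ strictly decreases along every rival transition within $Y$, these transitions being deterministic. Write $f(c,b)$ for its value at location $l_c$, bits $b$ and zero pointers. Then $f(0,b)>f(1,b)$ when $|b|$ is even, and $f(1,b)>f(0,b)$ when $|b|$ is odd. Hence
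$$
\sum_{c,b}(-1)^{c+|b|}f(c,b)>0.
$$
This sum vanishes for every function that omits a coordinate, so $v$ has order $T$.

**(ii)** The inequalities $p_1v-p_av\ge1$ form a rational linear program of exponential size. So the problem is in EXP.

For hardness, we use the theorem that EXP equals alternating polynomial space [7]. Take an alternating machine and an input. We may assume that the tape is binary with $k$ cells, where $k$ is polynomial in the input length, and that every computation on this input halts in fewer than $2^k$ steps.

Build a program that stores the tape in its variables, and the machine state and head position in its location. The player makes existential choices and the adversary makes universal ones. After each simulated step, a loop-free routine increments a separate $k$-bit counter and blocks on overflow. Rejection blocks the program. Acceptance starts a loop-free routine that restores the initial tape, clears the counter, and jumps to the initial location. This program has polynomial size.

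If the machine accepts, the player can force acceptance repeatedly, so the program is live. Conversely, an infinite execution from any configuration must start the restoring routine infinitely often, since otherwise the counter overflows. It therefore visits the initial configuration. If the machine rejects, the adversary forces a block from there.

Thus the program is live exactly when the machine accepts. Lemma 9 and the closure of EXP under complement complete the proof. ∎

### B.3 Proof of Theorem 8

Hooper [11] proved that it is undecidable whether a Turing machine is *immortal*, that is, whether it runs forever from some state and some arbitrary infinite tape. We construct a table that has an infinite chain exactly when a given machine is immortal. A *path* in a relation is a sequence whose consecutive pairs belong to the relation.

**Step 1: finitely many polytopes.** We use the standard encoding of a tape by two real numbers, as in [6]. Let the states be $0,\dots,n-1$ and the symbols $0,\dots,g-1$. The maps $\sigma_c(u)=(2c+u)/(2g)$ send $[0,1]$ to disjoint subintervals. For a state $m$ and $u,v\in[0,1]$, write
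$$
[m,u,v]=(2m+u,v)\in B=[0,2n]\times[0,1].
$$
Consider a rule that reads $c$ in state $m$, writes $c'$ and enters $m'$. If it moves right, take the pairs
$$
\bigl([m,u,\sigma_c(v)],\ [m',\sigma_{c'}(u),v]\bigr),\qquad u,v\in[0,1].
$$
If it moves left, take for each symbol $b$ the pairs
$$
\bigl([m,\sigma_b(u),\sigma_c(v)],\ [m',u,\sigma_b(\sigma_{c'}(v))]\bigr),\qquad u,v\in[0,1].
$$
This gives rational polytopes $E_0,\dots,E_{J-1}\subseteq B\times B$. We may assume $J\ge2$.

An infinite run gives an infinite path in $\bigcup_iE_i$, by encoding each half-tape $c_1c_2\cdots$ as $\lim_k\sigma_{c_1}\circ\dots\circ\sigma_{c_k}(0)$. Conversely, decode $\sigma_c(u)$ as $c$ followed by the decoding of $u$, and decode any number outside the subintervals as $00\cdots$. Every pair above then decodes to one machine step. So an infinite path exists exactly when the machine is immortal.

**Step 2: two polytopes.** Put $z_i=(i,i^2)$, and define two relations on $\mathbb R^4$:
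$$
\begin{aligned}
\mathcal C_2&=\operatorname{conv}\{((z_i,\xi),(z_{i+1},\xi)):0\le i<J-1,\ \xi\in B\},\\
\mathcal C_3&=\operatorname{conv}\{((z_i,\xi),(z_0,\xi')):0\le i<J,\ (\xi,\xi')\in E_i\}.
\end{aligned}
$$
Starting from $z_0$, a step in $E_i$ is simulated by $i$ steps in $\mathcal C_2$ and one step in $\mathcal C_3$.

Conversely, consider an infinite path in $\mathcal C_2\cup\mathcal C_3$. Each $\mathcal C_2$-step increases the bounded first coordinate by one, so there are infinitely many $\mathcal C_3$-steps. After the first of them, the first two coordinates equal $z_0$.

Each $z_i$ is an extreme point of $\operatorname{conv}\{z_0,\dots,z_{J-1}\}$. A pair starting at $(z_i,\xi)$ is therefore a convex combination only of generators starting at $z_i$. It follows that a $\mathcal C_2$-step from this point leads to $(z_{i+1},\xi)$, and a $\mathcal C_3$-step leads to $(z_0,\xi')$ with $(\xi,\xi')\in E_i$. By induction we obtain an infinite path in $\bigcup_iE_i$.

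**Step 3: a table.** Choose an injective rational affine map $\iota$ from the box $[0,J]\times[0,J^2]\times B$ to the distributions on five outcomes. For instance, rescale the four coordinates to $[0,1/4]$ and give the remaining mass to the fifth outcome. Add a sixth outcome $\bot$. For $i\in\{2,3\}$ and each vertex $(\zeta,\zeta')$ of $\mathcal C_i$, create a row in which the expert gives $\iota(\zeta)$, action $a_i$ gives $\iota(\zeta')$, and the other rival gives $\bot$.

As $\nu$ varies, the vector $(\nu h_1,\dots,\nu h_N)$ ranges over all mixtures of rows. Since the $\psi_k$ are linearly independent, chains of the realization correspond exactly to chains of outcome distributions arising from such mixtures.

In an infinite chain, $y_t=x_{t+1}$ gives no mass to $\bot$, because the expert never produces it. A comparison in this chain that uses $a_i$ therefore mixes only rows from $\mathcal C_i$. It equals $(\iota(\zeta),\iota(\zeta'))$ for some $(\zeta,\zeta')\in\mathcal C_i$. Conversely, every such pair is a comparison. Since $\iota$ is injective, infinite chains correspond to infinite paths in $\mathcal C_2\cup\mathcal C_3$.

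By Theorem 4, some power is solvable exactly when the machine is not immortal. This proves undecidability.

**Step 4: no computable bound.** Suppose a number $r$, computable from the table, bounds the least order of a solution whenever some power is solvable. In that case, take $v$ of order at most $r$ with positive gap on $T$ copies. On the simplex of outcome distributions, $u(x)=x^{\otimes T}v$ is a polynomial of degree at most $r$, and $u(x)>u(y)$ for every comparison $(x,y)$.

Conversely, any polynomial with this property rules out infinite chains. It is bounded on the simplex, and by compactness $u(x)-u(y)$ has a positive minimum over comparisons.

Hence some power is solvable exactly when such a polynomial of degree at most $r$ exists. Its existence is a first-order statement over the reals with rational coefficients, which is decidable by Tarski's theorem. This contradicts Step 3. Since order never exceeds the number of copies, that number has no computable bound either. ∎
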